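\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Jt}{\tilde J}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\atanh}{atanh}
\DeclareMathOperator{\sgn}{sgn}

\title{On reentrance in composite systems of dilute and dense couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ising systems with strong dilute couplings on an Erd\H{o}s--R\'enyi graph and weak dense Gaussian couplings are considered. The two coupling distributions are assumed to share a Nishimori temperature, and the dense part to lie below its own ferromagnetic threshold. We prove that the ferromagnetic phase is reentrant. If dense couplings are present then, for any $T_1$ below the Nishimori temperature, there is an interval of connectivities in which the system is magnetised at the Nishimori temperature and unmagnetised at every $T\le T_1$, including $T=0$. The free energy in the cold phase is that of the unbiased spin glass. The dilute bonds need not percolate. Without dense couplings, in the Viana--Bray model, the same holds for $0<T\le T_1$ if the coupling strengths are not all equal, and at $T=0$ if their distribution has no atoms. For the $\pm J$ Viana--Bray model, reentrance is proved at each positive temperature below the Nishimori temperature outside an explicit countable set.
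\end{abstract}

\section{Introduction}

A disordered magnet may acquire a magnetic moment as it is cooled, and lose it again on further cooling. This is called reentrance, and whether it occurs at equilibrium in the standard spin glass models is an old question. For models with a Nishimori line, gauge symmetry shows that ferromagnetic order is most easily attained on that line~\cite{Nishimori}. The boundary which descends from the triple point is therefore either vertical or reentrant. Arguments were given for verticality~\cite{Kitatani}, and this is what the Parisi solution yields for the Sherrington--Kirkpatrick (SK) model~\cite{Toulouse}. Simulations in two dimensions instead indicate weak reentrance~\cite{WHP}.

The question also has a meaning in inference. At the Nishimori temperature the Gibbs measure is the posterior distribution of a hidden signal, and a ground state is a maximum likelihood estimate. Reentrance down to zero temperature says that maximum likelihood fails at noise levels where the signal can still be detected. For the purely dense problem the two thresholds are predicted to coincide~\cite{JMR}.

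Raymond and Saad~\cite{RS,RS2} studied composite systems, in which SK couplings are combined with the dilute couplings of the Viana--Bray (VB) model~\cite{VB}. They asked which type of order prevails as the temperature is lowered from the triple point. A replica expansion gave the slope of the boundary at that point, and population dynamics indicated reentrance in some ensembles. They left open the low temperature limit and the vicinity of the percolation threshold, and proposed the study of a fixed dense system to which dilute bonds are gradually added.

The difficulty is that the cold phase is expected to break replica symmetry. The replica symmetric approximation predicts reentrance even for the SK model, and calculations on sparse graphs have relied on finitely many steps of symmetry breaking~\cite{CKR}. Nishimori~\cite{Nishimori26} recently computed by replicas a reentrant bending near the triple point of fully connected $p$-spin models with $p\ge3$. Pei~\cite{Pei} gives rigorous results on vertical and reentrant boundaries, for mean field models and for a lattice example whose cold phase is paramagnetic. We know of no earlier proof of reentrance for the VB model or for composite systems.

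Here we treat the composite ensembles that have a Nishimori line. For these the expansion of~\cite{RS} gives a vertical tangent, and so does not decide the question. We prove that the boundary is reentrant. The result is not perturbative in the temperature, and the proof does not require the cold phase to be solved.

The method is a comparison. A ferromagnetic bias which is statistically undetectable after a random gauge transformation cannot change the free energy. This is the principle of quiet planting~\cite{KZ}, and by itself it only gives the vertical line. Below the Nishimori temperature, however, the Gibbs measure does not weight the different local structures of the graph according to the information they carry. We use this to redistribute the bias, so that the free energy increases while the bias becomes undetectable. With dense couplings the relevant structures are isolated sites and large stars. Without them, they are chains of at most three bonds.

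Section~\ref{sec:model} defines the model and states the results. Section~\ref{sec:gauge} collects the consequences of gauge symmetry, and section~\ref{sec:triple} locates the triple point. Sections~\ref{sec:dense} and~\ref{sec:dilute} treat low temperatures with and without dense couplings, and section~\ref{sec:conclusion} concludes. Calculations of a more standard kind are in the appendices.

\section{The model}\label{sec:model}

\subsection{Definition of the ensemble}

Let $G$ be an Erd\H{o}s--R\'enyi graph on $N$ sites, with bond probability $\rho/N$. For $\sigma\in\{\pm1\}^N$ put
\begin{equation}
H(\sigma)=\sum_{ij\in G}J_{ij}\sigma_i\sigma_j+\sum_{i<j}D_{ij}\sigma_i\sigma_j,
\qquad m(\sigma)=\frac1N\sum_i\sigma_i .
\end{equation}
All couplings are independent. The $J_{ij}$ have a law $\phi$ with finite second moment and no atom at zero. The $D_{ij}$ are Gaussian with mean $J_0/N$ and variance $\Jt/N$, where $\Jt\ge0$.

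Our sign convention is that $H$ is minus the energy. Thus $Z=\sum_\sigma e^{\beta H(\sigma)}$, and the free energy density is, up to sign,
\[
f_N(\beta)=\frac1{\beta N}\E\log Z,\qquad f_N(\infty)=\frac1N\E\max_\sigma H(\sigma).
\]
The Gibbs average is $\av{\cdot}_\beta$. For $\beta=\infty$ it is the uniform average over ground states.

We assume throughout that, for some $\kappa>0$,
\begin{equation}\label{eq:nish}
\E\bigl[\sgn J\,\big|\,|J|\bigr]=\tanh(\kappa|J|),\qquad J_0=\kappa\Jt,\qquad \kappa^2\Jt<1 .
\end{equation}
The first two conditions say that both parts have the Nishimori inverse temperature $\kappa$. The third says that the dense part alone is below its ferromagnetic threshold. The first condition holds, for a suitable $\kappa$, for every Gaussian law of positive mean and variance. It also holds for the $\pm J$ law with probability $p\in(\frac12,1)$ of a positive bond. We write
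\[
\epsilon(x)=\tanh(\kappa x),\qquad \tau=\E\,\epsilon(|J|)^2=\E\tanh(\kappa J).
\]

The \emph{unbiased} ensemble has the same moduli $|J_{ij}|$, fair signs, and $J_0=0$. Its free energy is $f_N^0(\beta)$. The paramagnetic expression is
\[
f^{P}(\beta)=\frac1\beta\Bigl(\log2+\frac\rho2\E\log\cosh\beta J+\frac{\beta^2\Jt}4\Bigr).
\]

\subsection{Mixing of models and statement of results}

The two models are mixed by varying $\rho$, with $\phi$, $J_0$ and $\Jt$ fixed. The high temperature transition lines of~\cite{RS} are $\beta J_0+\rho\E\tanh\beta J=1$ and $\beta^2\Jt+\rho\E\tanh^2\beta J=1$. They meet at
\[
\beta=\kappa,\qquad \rho=\rho_*:=\frac{1-\kappa^2\Jt}{\tau}.
\]
The first statement identifies this point. It is of a familiar kind, and is included for completeness.

\begin{proposition}\label{prop:triple}
Assume \eqref{eq:nish}. If $\rho\le\rho_*$ then $\E\av{m^2}_\beta\to0$ for every $\beta$. If $\rho>\rho_*$ then $\liminf_N\E\av{m^2}_\kappa>0$, and $\limsup_N f_N^0(\beta)<f^P(\beta)$ for every finite $\beta\ge\kappa$.
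\end{proposition}

A vertical boundary would mean that for $\rho>\rho_*$ the magnetisation persists at all $\beta>\kappa$. Our main result is that it does not.

\begin{theorem}[Composite systems]\label{thm:dense}
Assume \eqref{eq:nish} and $\Jt>0$. For every $\beta_1>\kappa$ there are $\rho_1>\rho_*$ and $c>0$ with the following property. For all $\rho\in[\rho_*,\rho_1]$ and all $\beta\in[\beta_1,\infty]$,
\begin{equation}\label{eq:cold}
\E\av{m^2}_\beta\to0\qquad\text{and}\qquad f_N(\beta)-f_N^0(\beta)\to0 .
\end{equation}
Moreover $N^{-1}\E\log\av{e^{c\beta Nm^2}}_\beta\to0$ for finite $\beta\ge\beta_1$, and
\begin{equation}\label{eq:ground}
\frac1N\E\Bigl[\max_\sigma\bigl(H+cNm^2\bigr)-\max_\sigma H\Bigr]\to0 .
\end{equation}
\end{theorem}

For $\rho\in(\rho_*,\rho_1]$ the system is thus ferromagnetic at $\beta=\kappa$ and unmagnetised for all $\beta\ge\beta_1$. The cold phase is a spin glass in the thermodynamic sense: its free energy is that of the unbiased ensemble, and differs from $f^P$. By \eqref{eq:ground}, every configuration within $o(N)$ of the ground state energy has vanishing magnetisation. Note that $\rho_*$ is arbitrarily small when $\kappa^2\Jt$ is close to one, so percolation is not required.

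\begin{theorem}[Viana--Bray model]\label{thm:dilute}
Assume \eqref{eq:nish} and $\Jt=0$.
\begin{enumerate}
\item[(a)] Suppose that $|J|$ is not constant. For every $\beta_1>\kappa$ there is $\rho_1>\rho_*$ such that \eqref{eq:cold} holds for all $\rho\in[\rho_*,\rho_1]$ and all finite $\beta\ge\beta_1$. If $\phi$ has no atoms then $\beta=\infty$ may be included.
\item[(b)] Suppose that $|J|$ is constant, that $\kappa<\beta<\infty$, and that $\tanh^n(\beta|J|)\ne\tanh(\kappa|J|)$ for $n=3,5,7,\dots$. Then there is $\rho_1>\rho_*$, depending on $\beta$, such that \eqref{eq:cold} holds for all $\rho\in[\rho_*,\rho_1]$.
\item[(c)] Suppose that $|J|$ is constant and $\rho>1$. Let $\mu<1$ solve $\mu e^{-\mu}=\rho e^{-\rho}$. Then $f_N(\infty)-f_N^0(\infty)\to0$ whenever
\begin{equation}\label{eq:kernel}
2p-1<\frac1{\mu+\sqrt{(\rho-\mu)(1-\mu)}} .
\end{equation}
\end{enumerate}
\end{theorem}

Part (c) concerns the energy only. By the Cauchy--Schwarz inequality, the right side of \eqref{eq:kernel} strictly exceeds the triple point value $\rho^{-1/2}$. At $\rho=2$ it covers $p\le0.862$, whereas the triple point is at $p\approx0.854$.

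Rescaling the couplings reduces everything to $\Jt\in\{0,1\}$, which we assume from now on.

\section{Gauge method and exact analysis}\label{sec:gauge}

\subsection{Comparison of free energies}

Let $\cG$ denote the graph together with the moduli of its couplings. We shall compare several ensembles which differ only in the conditional law, given $\cG$, of the dilute signs and the dense couplings. In all of them the dense means are $O(1/N)$.

Take $v$ uniform in $\{\pm1\}^N$, and multiply the couplings between $i$ and $j$ by $v_iv_j$. This leaves $Z$ unchanged. Given $\cG$, let $P$ be the law of the transformed couplings, and let $Q$ be the unbiased law. Write $L=dP/dQ$ and $\KL=\E_P\log L$. Write $\av{\cdot}_*$ for the posterior average over $v$, given the transformed couplings.

The transformation multiplies $\av{\sigma_i\sigma_j}_\beta$ by $v_iv_j$. This gives Nishimori's relation~\cite{Nishimori}
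\begin{equation}\label{eq:gauge}
\E\av{\sigma_i\sigma_j}_\beta=\E\,\E_P\bigl[\av{v_iv_j}_*\av{\sigma_i\sigma_j}_\beta\bigr]\le\bigl(\E\,\E_P\av{v_iv_j}_*^2\bigr)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:quiet}
If $\KL/N\to0$ in probability, then the free energy of the ensemble differs from that of its unbiased version by $o(1)$, for every $\beta\in(0,\infty]$.
\end{lemma}

\begin{proof}
Let $X=\beta^{-1}\log Z$, or $X=\max H$ if $\beta=\infty$. Put $B=N+\sum_{e\in G}J_e^2$. Bounded differences for the signs and concentration for the Gaussians give $\log\E_Qe^{\theta(X-\E_QX)}\le C\theta^2B$ for all real $\theta$. The entropy inequality then gives
\[
\theta(\E_PX-\E_QX)\le\KL+C\theta^2B .
\]
Hence $|\E_PX-\E_QX|\le2\sqrt{CB\,\KL}$, which is $o(N)$ in probability. The difference is also at most $C(N+\sum_e|J_e|)$, which provides uniform integrability.
\end{proof}

\begin{lemma}\label{lem:perc}
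Suppose there are no dense couplings, and that given $\cG$ the signs are independent with means $\epsilon_e$. Retain each bond independently with probability $\epsilon_e^2$. Suppose that the degrees are uniformly integrable, and that the graph with its retained bonds converges locally to a random tree whose retained clusters are finite. Then $\E\,\KL=o(N)$ and $N^{-2}\sum_{i,j}\E\,\E_P\av{v_iv_j}_*^2\to0$.
\end{lemma}

\begin{proof}
The information percolation bound~\cite{AB,PW} states that, on any finite graph, $\E_P\av{v_iv_j}_*^2$ is at most the probability that $i$ and $j$ are joined by retained bonds. This gives the second claim.

For the first, reveal the transformed signs one at a time. A sign of mean $x$ has, with respect to a fair sign, the relative entropy
\begin{equation}\label{eq:psi}
\psi(x)=\sum_{n\ge1}\frac{x^{2n}}{2n(2n-1)}\le x^2 .
\end{equation}
By the chain rule, $\KL$ is at most the sum over bonds $e$ of the probability that the ends of $e$ are joined by retained bonds other than $e$. For any $r$, this requires that $e$ lie on a cycle of length at most $r$, or that it touch a retained cluster of at least $r$ sites. Let $N\to\infty$ and then $r\to\infty$.
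\end{proof}

\subsection{A bound on the magnetisation}

When $\Jt=1$ we shall need dense couplings of a general mean $a/N$, the model itself having $a=\kappa$. When $\Jt=0$ we put $a=0$. Let $\Lambda=a^2+\rho\tau$. In this ensemble
\[
L=2^{-N}\sum_\sigma w(\sigma),\qquad
w(\sigma)=\prod_{ij\in G}\bigl(1+\sigma_i\sigma_j\tanh\kappa J_{ij}\bigr)\prod_{i<j}e^{aD_{ij}\sigma_i\sigma_j-a^2/2N}.
\]
The function $L$ is gauge invariant, so it may be evaluated at the original couplings. For these,
\begin{equation}\label{eq:first}
\E w(\sigma)=\prod_{i<j}\Bigl(1+\frac{\rho\tau}N\sigma_i\sigma_j\Bigr)e^{a^2\sigma_i\sigma_j/N}\le e^{\Lambda Nm(\sigma)^2/2}.
\end{equation}

\begin{lemma}\label{lem:apriori}
For every $\beta$, $\ \limsup_N\E\av{m^2}_\beta\le\sqrt{6(\Lambda-1)_+}$.
\end{lemma}

\begin{proof}
Let $\av{\cdot}_w$ be the average with weights $w$. The equality in \eqref{eq:gauge}, applied to this measure, gives $\E\av{\sigma_i\sigma_j}_w=\E\,\E_P\av{v_iv_j}_*^2$. Hence $(\E\av{m^2}_\beta)^2\le\E\av{m^2}_w$.

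Since $L$ is a likelihood ratio, $P(L\le1/N)\le1/N$. At most $2^Ne^{-N(m^2/2+m^4/12)}$ configurations have magnetisation $m$. By \eqref{eq:first},
\[
\E\av{1_{m^2\ge\eta}}_w\le\frac1N+N(N+1)\max_{m^2\ge\eta}e^{N[(\Lambda-1)m^2/2-m^4/12]} .
\]
This tends to zero if $\eta>6(\Lambda-1)_+$.
\end{proof}

\section{Solutions at the Nishimori temperature}\label{sec:triple}

\begin{proof}[Proof of Proposition~\ref{prop:triple}]
Here $\Lambda=\kappa^2\Jt+\rho\tau$. The case $\rho\le\rho_*$ is Lemma~\ref{lem:apriori}.

If $\rho>\rho_*$ then $\Lambda>1$, and appendix~\ref{app:interp} shows that $\E\log L\ge 2cN$ for some $c>0$ and all large $N$. The variance of $\log L$ is $O(N)$ by the Efron--Stein inequality. Thus $L\ge e^{cN}$ with probability tending to one. By \eqref{eq:first}, the configurations with $\Lambda m^2\le c$ contribute at most $e^{cN/2}$ to $L$ on average. Since $\av{\cdot}_w=\av{\cdot}_\kappa$, it follows that $\liminf\E\av{m^2}_\kappa\ge c/\Lambda$.

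For the last claim, take the ensemble with the same moduli and with $\beta$ in place of $\kappa$. It also has $\Lambda>1$, which is all that appendix~\ref{app:interp} requires. Its likelihood ratio satisfies
\[
N^{-1}\E\,\E_Q\log L=\beta\bigl(f_N^0(\beta)-f^P(\beta)\bigr)+o(1).
\]
Concentration in the signs and the Gaussians gives $P(L\le e^{cN})\le e^{-2c'N}$, for constants $c,c'>0$ and with probability tending to one over $\cG$. For such $\cG$,
\[
Q(L\ge e^{-c'N})\le Q(L>e^{cN})+e^{c'N}P(L\le e^{cN})\le e^{-cN}+e^{-c'N}.
\]
The variance of $\log L$ is also $O(N)$ in the unbiased ensemble. Therefore $\limsup N^{-1}\E\,\E_Q\log L\le-c'$.
\end{proof}

\section{Low temperature results with dense couplings}\label{sec:dense}

In this section $\Jt=1$, so that $1-\rho_*\tau=\kappa^2$. Let $H_0$ be $H$ with the means of the dense couplings removed. For a vector $u\in\mathbb R^N$, define two free energies:
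\[
F_N(a,u)\quad\text{for}\quad H_0+\frac a{2N}(u\cdot\sigma)^2,
\qquad\qquad
\Gamma_N(h,u)\quad\text{for}\quad H_0+h\,u\cdot\sigma .
\]
The vector $u$ is a Mattis alignment of the dense part, and $f_N(\beta)=F_N(\kappa,\one)+o(1)$. Completing the square gives, for $a>0$,
\begin{equation}\label{eq:square}
\Gamma_N(h,u)\le F_N(a,u)+\frac{h^2}{2a}.
\end{equation}
We shall construct an alignment $u$, close to $\one$ and depending on the dilute couplings, for which the gain in $\Gamma_N$ exceeds the cost in detectability.

\subsection{Auxiliary system}

Fix a compact interval $I\subset(0,\infty)$ which has positive probability for $|J|$. A \emph{cell} consists of two connected components of $G$. One is an isolated site, labelled $\circ$. The other is a star with centre $0$ and leaves $1,\dots,k$, whose moduli $x_1,\dots,x_k$ lie in $I$. Put $\epsilon_j=\epsilon(x_j)$.

Let $s_j$ be the signs of the bonds of the star, and let $\xi_\circ,\xi_0$ be independent fair signs. Put $\xi_j=\xi_0s_j$. The change of variables $\sigma_i\mapsto\xi_i\sigma_i$ makes the bonds positive and turns the alignment $\one$ into $\xi$. Given the moduli, the matrix $\Sigma=\E\,\xi\xi^{\mathsf T}$ has unit diagonal, and its other entries are
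\[
\Sigma_{0j}=\epsilon_j,\qquad\Sigma_{jl}=\epsilon_j\epsilon_l,\qquad\Sigma_{\circ0}=\Sigma_{\circ j}=0 .
\]
It is invertible, because $\xi$ takes all $2^{k+2}$ values.

The rest of the system acts on a cell through Gaussian cavity fields. These are described by the Parisi equation on $[0,1]\times\mathbb R^{k+2}$:
\begin{equation}\label{eq:pde}
\begin{gathered}
\partial_s\Phi+\tfrac12\bigl(\Delta\Phi+\gamma(s)|\nabla\Phi|^2\bigr)=0,\\
\Phi(1,z)=\frac1\beta\log\sum_{\sigma\in\{\pm1\}^{k+2}}\exp\beta\Bigl(\sum_jx_j\sigma_0\sigma_j+z\cdot\sigma\Bigr).
\end{gathered}
\end{equation}
Call $\gamma$ \emph{admissible} if it is a nondecreasing right-continuous step function with values in $[0,\beta]$ and $\gamma(\frac12)\le3$. It will represent $\beta$ times the distribution function of the overlap, about which nothing more is assumed. The susceptibility matrix of the cell is $\chi=\nabla^2\Phi(0,0)$.

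At the triple point $\gamma\equiv\beta=\kappa$, and then $\chi=\kappa\Sigma$. The next lemma shows that no admissible $\gamma$ reproduces this relation at a lower temperature. The reason is that the centre of a large star has susceptibility at most about $\gamma(0+)$, unless the relation already fails on the leaves. An isolated site has a strictly larger susceptibility.

\begin{lemma}\label{lem:star}
Let $\beta_1>\kappa$. There are $k$, $b>0$, $c_1>0$ and a symmetric matrix $W$ such that
\[
\tr(W\Sigma)\le b,\qquad\tr(W\chi)\ge\kappa b+3c_1
\]
for all finite $\beta\ge\beta_1$, all admissible $\gamma$ and all moduli in $I$. The matrix $W$ is continuous in the moduli, does not depend on $\beta$ or $\gamma$, and does not couple the two components.
\end{lemma}

\begin{proof}
We use the usual diffusion associated with \eqref{eq:pde}; see~\cite{AC}, and~\cite{AL} for its matrix form. Let $dX=\gamma\nabla\Phi(s,X)\,ds+dB$ with $X_0=0$. Put $M_s=\nabla\Phi(s,X_s)$ and $K_s=\nabla^2\Phi(s,X_s)\succeq0$. By It\^o's formula, $dM=K\,dB$ and $K$ has drift $-\gamma K^2$. With $\chi(s)=\E K_s$, this gives
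\begin{equation}\label{eq:ito}
\chi=\chi(s)+\int_0^s\gamma(r)\,\E K_r^2\,dr,\qquad\int_0^s\E K_r^2\,dr=\E M_sM_s^{\mathsf T}.
\end{equation}
The entries of $M_s$ lie in $[-1,1]$. Fix $s\in(0,\frac14]$ and write $g=\gamma(s)\le3$. In this proof $C$ does not depend on $k$, $s$, $\beta$ or $\gamma$.

\emph{The star.} By \eqref{eq:ito}, $\chi(r)$ is positive semidefinite and decreasing in $r$, so its Frobenius norm is decreasing. Therefore
\[
s\|\chi(s)\|_F^2\le\int_0^s\E\|K_r\|_F^2\,dr\le k+2 .
\]
Let $e_i$ be the coordinate vectors, and put
\[
d=\frac{\sum_j\epsilon_je_j}{\sum_j\epsilon_j^2},\qquad y=e_0-d .
\]
Then $|d|^2\le C/k$. Also
\[
y^{\mathsf T}\Sigma y=\frac{\sum_j\epsilon_j^2(1-\epsilon_j^2)}{(\sum_j\epsilon_j^2)^2}\le\frac Ck .
\]
From \eqref{eq:ito} we have $\chi_{00}\le\chi_{00}(s)+g$. Since $0\preceq\chi(s)\preceq\chi$ and $e_0=y+d$, we have $\chi_{00}(s)\le2y^{\mathsf T}\chi y+2|d|^2\|\chi(s)\|_F$. Hence
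\begin{equation}\label{eq:centre}
\chi_{00}-2y^{\mathsf T}\chi y\le g+\frac C{\sqrt{ks}} .
\end{equation}

\emph{The isolated site.} Its equation is one dimensional. Let $q_r=\E M_{r,\circ}^2$. At time $1$ the second derivative equals $\beta(1-M_{1,\circ}^2)$, so \eqref{eq:ito} reads
\begin{equation}\label{eq:iso}
\chi_{\circ\circ}=\int_0^1\gamma\,dq+\beta(1-q_1).
\end{equation}
By appendix~\ref{app:pde} the second derivative is bounded on $[0,\frac14]$, so $q_s\le Cs$. Thus $\chi_{\circ\circ}\ge g(1-q_s)\ge g-Cs$.

Put $\beta_2=(\kappa+\beta_1)/2$, and suppose that $g\le\beta_2$. By appendix~\ref{app:pde}, $\chi_{\circ\circ}$ can only decrease when $\beta$ is replaced by $\beta_1$ and $\gamma$ by $g1_{[s,1]}$. After this replacement the drift of $X$ is at most $\beta_1$ in modulus, and so
\[
1-q_1\ge c_0:=\E\cosh^{-2}\bigl(\beta_1(\beta_1+|B_{1,\circ}|)\bigr)>0 .
\]
Equation \eqref{eq:iso} now gives $\chi_{\circ\circ}\ge g-Cs+(\beta_1-\beta_2)c_0$.

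Let $\eta=\min\{1,(\beta_1-\beta_2)c_0/\beta_2\}$. Whether or not $g\le\beta_2$, we have shown that
\begin{equation}\label{eq:isobound}
\chi_{\circ\circ}\ge(1-\eta)g+\eta\beta_2-Cs .
\end{equation}

\emph{Combination.} Take
\[
W=e_\circ e_\circ^{\mathsf T}-(1-\eta)\bigl(e_0e_0^{\mathsf T}-2yy^{\mathsf T}\bigr).
\]
Then $\tr(W\Sigma)\le b:=\eta+C/k$. The unknown $g$ cancels between \eqref{eq:centre} and \eqref{eq:isobound}, leaving
\[
\tr(W\chi)\ge\eta\beta_2-Cs-\frac C{\sqrt{ks}} .
\]
Since $\beta_2>\kappa$, it suffices to choose $s$ small and then $k$ large.
\end{proof}

\subsection{A modified dense alignment}

Fix $k,b,c_1$ and $W$ as in Lemma~\ref{lem:star}. Constants may now depend on these, but not on $\beta$. There is $\alpha>0$ such that, for $\rho\in[\rho_*,2\rho_*]$, the graph contains $\lfloor\alpha N\rfloor$ disjoint cells with probability tending to one. Select that many by a rule depending only on $\cG$. If there are too few, select none.

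For small $\delta>0$ put, on each selected cell,
\[
\xi^\delta=(1+\delta A)\xi,\qquad A=\tfrac12W\Sigma^{-1},\qquad u_i=\xi_i\xi_i^\delta .
\]
Put $u_i=1$ elsewhere. Since $A$ does not couple the two components, $u$ does not depend on the auxiliary signs $\xi_\circ,\xi_0$. The change of variables which makes the bonds positive turns $u$ into $\xi^\delta$. The second moment matrix of $\xi^\delta$ is
\begin{equation}\label{eq:sigma}
\Sigma^\delta=\Sigma+\delta W+\delta^2A\Sigma A^{\mathsf T},
\qquad\text{so that}\qquad
\|\Sigma^\delta\|_F^2\le\|\Sigma\|_F^2+2\delta b+C_1\delta^2 .
\end{equation}

\begin{lemma}[Gain]\label{lem:gain}
For each small $\delta>0$ there is $h_0>0$ such that, for $|h|\le h_0$, $\rho\in[\rho_*,2\rho_*]$ and finite $\beta\ge\beta_1$,
\[
\Gamma_N(h,u)-\Gamma_N(h,\one)\ge\tfrac12\alpha\delta h^2(\kappa b+2c_1)-o(1).
\]
\end{lemma}

\begin{proof}
The cavity calculation of appendix~\ref{app:cavity} gives
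\begin{equation}\label{eq:cavity}
\Gamma_N(h,u)-\Gamma_N(h,\one)\ge\alpha\inf\E_\xi\bigl[\Phi(0,h\xi^\delta)-\Phi(0,h\xi)\bigr]-o(1),
\end{equation}
where the infimum is over admissible $\gamma$ and moduli in $I$. The function $\Phi(0,\cdot)$ is even, and its third derivatives are bounded uniformly in $\beta$ and $\gamma$ (appendix~\ref{app:pde}). The expectation is therefore at least
\[
\tfrac12h^2\tr\bigl(\chi(\Sigma^\delta-\Sigma)\bigr)-C|h|^3\ge\tfrac12\delta h^2\tr(\chi W)-C|h|^3 .
\]
Apply Lemma~\ref{lem:star}, and take $h_0=\delta c_1/2C$.
\end{proof}

\begin{lemma}[Cost]\label{lem:cost}
Let $\delta$ be sufficiently small and $\rho\tau<1$. If
\begin{equation}\label{eq:invisible}
a^2\Bigl(\frac1{1-\rho\tau}+\alpha(2\delta b+C_1\delta^2)\Bigr)<1,
\end{equation}
then $F_N(a,u)=f_N^0(\beta)+o(1)$ for every $\beta$.
\end{lemma}

\begin{proof}
Up to a bounded additive constant in the Hamiltonian, this is the ensemble with dense means $au_iu_j/N$. We bound $\KL\le\log\E_QL^2$ by the sub-Gaussian method for spiked matrices~\cite{PWBM}.

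After the gauge transformation the dense means are $a\zeta_i\zeta_j/N$. Here $\zeta_i=u_iv_i$ is a function of $v$ and the transformed signs $s$. Take two copies $v,v'$, and put $S=\zeta\cdot\zeta'$. Integration over the dense couplings gives
\begin{equation}\label{eq:second}
\E_QL^2\le Z_{\cG}\,\hat\E\,e^{a^2S^2/2N}.
\end{equation}
The average $\hat\E$ is over $(s,v,v')$, with density
\[
Z_\cG^{-1}\prod_{e=ij}(1+\epsilon_es_ev_iv_j)(1+\epsilon_es_ev'_iv'_j),\qquad\epsilon_e=\epsilon(|J_e|),
\]
with respect to the uniform law.

Give a set of bonds the weight $\prod\epsilon_e^2$. The normalisation $Z_\cG$ is the total weight of the even subgraphs, so $\log Z_\cG$ is at most the total weight of the cycles. Thus $0\le\E\log Z_\cG\le\sum_r(\rho\tau)^r<\infty$.

Under $\hat\E$ the connected components are independent. The variables $t_i=v_iv_i'$ form an Ising ferromagnet with couplings $\atanh\epsilon_e^2$. A component outside the selected cells contributes $S_0=\sum t_i$ to $S$. By the Lee--Yang theorem~\cite{Newman}, $\hat\E e^{\theta S_0}=\prod_j(1+\theta^2/\theta_j^2)$ with real $\theta_j$. Consequently
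\begin{equation}\label{eq:subgauss}
\theta^{-4}\Bigl(\tfrac12\theta^2\,\hat\E S_0^2-\log\hat\E e^{\theta S_0}\Bigr)>0
\end{equation}
for all real $\theta$, including the limit $\theta=0$.

The contribution of a selected cell has the law of $\xi^\delta\cdot\xi'^\delta$, for two independent copies of $\xi$. It is symmetric and bounded, with variance $\|\Sigma^\delta\|_F^2$. At $\delta=0$ it satisfies \eqref{eq:subgauss}. The left side of \eqref{eq:subgauss} is jointly continuous in $\theta$, $\delta$ and the moduli, and it is positive for all large $|\theta|$, uniformly for small $\delta$. By compactness, \eqref{eq:subgauss} persists for small $\delta$.

Put $\mathcal V=\hat\E S^2$. Multiplying over components gives $\hat\E e^{\theta S}\le e^{\theta^2\mathcal V/2}$. A Gaussian integration in $\theta$ then gives
\[
\hat\E e^{a^2S^2/2N}\le(1-a^2\mathcal V/N)^{-1/2}\qquad\text{if }a^2\mathcal V<N .
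\]

It remains to bound $\mathcal V$. By Fisher's inequality~\cite{Fisher}, $\hat\E t_it_j$ is at most the total weight of the self-avoiding paths from $i$ to $j$. The total weight of all directed self-avoiding paths of length $r$, divided by $N$, has mean at most $(\rho\tau)^r$. For fixed $r$ it converges to $(\rho\tau)^r$ in probability. With \eqref{eq:sigma} this yields
\[
\frac{\mathcal V}N\le\frac1{1-\rho\tau}+\alpha(2\delta b+C_1\delta^2)+o(1)\qquad\text{in probability}.
\]
By \eqref{eq:invisible} and \eqref{eq:second}, $\KL$ is bounded in probability. Lemma~\ref{lem:quiet} applies.
\end{proof}

\subsection{Stability of the unmagnetised solution}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Define $a_\delta$ by
\[
\frac1{a_\delta}=\frac1\kappa+\alpha\delta(\kappa b+c_1).
\]
Then $a_\delta^{-2}\ge\kappa^{-2}+2\alpha\delta b+2\alpha\delta c_1/\kappa$. Since $1-\rho_*\tau=\kappa^2$, we may fix a small $\delta$ for which $a_\delta$ satisfies \eqref{eq:invisible} at $\rho=\rho_*$. It then does so on an interval $[\rho_*,\rho']$, with $\rho_*<\rho'\le2\rho_*$ and $\rho'\tau<1$.

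Let $\rho$ lie in this interval, and let $\beta\ge\beta_1$ be finite. Lemmas~\ref{lem:gain} and~\ref{lem:cost}, with \eqref{eq:square}, give
\begin{equation}\label{eq:susc}
\Gamma_N(h,\one)\le f_N^0(\beta)+\frac{h^2}2\Bigl(\frac1\kappa-\alpha\delta c_1\Bigr)+o(1),\qquad|h|\le h_0 .
\end{equation}
The error is uniform in $h$, because $\Gamma_N(\cdot,\one)$ is $1$-Lipschitz.

Now choose $a'>a>\kappa$ close to $\kappa$, and $\rho_1\in(\rho_*,\rho']$ close to $\rho_*$, so that
\[
\frac1a\ge\frac1\kappa-\alpha\delta c_1,\qquad a'^2\omega<h_0^2,
\qquad\text{where }\omega=\sqrt{6(a'^2+\rho_1\tau-1)} .
\]
None of these choices depends on $\beta$. Let $\rho\in[\rho_*,\rho_1]$.

Split the partition function according to the $N+1$ values of $m$, and linearise the square at $h=am$, as for the SK model with ferromagnetic interaction~\cite{Chen}. The random free energy in a field has variance $O(1/N)$ and is $1$-Lipschitz in $h$. It therefore concentrates uniformly on bounded intervals, and
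\[
F_N(a,\one)=\max_h\Bigl\{\Gamma_N(h,\one)-\frac{h^2}{2a}\Bigr\}+o(1).
\]
Let $h_N$ be a maximiser. We have $\partial_aF_N(a,\one)=\frac12\E\av{m^2}$, and $F_N$ is convex in $a$. By \eqref{eq:square}, and Lemma~\ref{lem:apriori} at $a'$,
\[
\frac{h_N^2}2\Bigl(\frac1a-\frac1{a'}\Bigr)-o(1)\le F_N(a',\one)-F_N(a,\one)\le\frac{(a'-a)\omega}2+o(1).
\]
Thus $\limsup h_N^2\le aa'\omega<h_0^2$. We may apply \eqref{eq:susc} at $h_N$, and obtain $F_N(a,\one)\le f_N^0(\beta)+o(1)$.

On the other hand $F_N(\cdot,\one)$ is nondecreasing, and $F_N(0,\one)=f_N^0(\beta)+o(1)$ by Lemma~\ref{lem:cost}. Hence both $F_N(\kappa,\one)$ and $F_N(a,\one)$ equal $f_N^0(\beta)+o(1)$. With $c=(a-\kappa)/2$, their difference is
\[
\frac1{\beta N}\E\log\av{e^{c\beta Nm^2}}_\beta\ge c\,\E\av{m^2}_\beta .
\]
This proves the claims for finite $\beta$.

Each free energy is within $\beta^{-1}\log2$ of its value at zero temperature, and $c$ and $\rho_1$ do not depend on $\beta$. Letting $N\to\infty$ and then $\beta\to\infty$ gives \eqref{eq:ground} and $f_N(\infty)-f_N^0(\infty)\to0$. Finally, \eqref{eq:ground} implies $\E\av{m^2}_\infty\to0$.
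\end{proof}

\section{Low temperature results without dense couplings}\label{sec:dilute}

Now $\Jt=0$ and $\rho_*\tau=1$. Finite components no longer interact with the rest of the system, so we redistribute the bias among chains instead.

\subsection{Reduction of chains}

Let $V$ be the first $\lfloor N/2\rfloor$ sites, and let $m_V$ be their magnetisation. By exchangeability, $\E\av{m_V^2}=\E\av{m^2}+O(1/N)$.

An \emph{$\ell$-chain}, for $\ell=1,2,3$, is a path of $\ell$ bonds whose ends are in $V$ and whose inner sites are outside $V$ and have degree two. The ends may coincide. There is $\alpha>0$ such that, for $\rho\in[\rho_*,\frac32\rho_*]$, there are at least $\alpha N$ chains of each length with probability tending to one. Select $\lfloor\alpha N\rfloor$ of each length uniformly at random.

Write $t_\beta(x)=\tanh\beta x$. Summing over the inner spins of a chain with ends $i,j$ and moduli $x_1,\dots,x_\ell$ leaves the factor
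\[
1+s\,\sigma_i\sigma_j\prod_lt_\beta(x_l),
\]
times a constant which does not depend on the signs. Here $s$ is the product of the signs, and its mean is $\prod_l\epsilon(x_l)$. We call such a factor a \emph{link}.

Condition on the graph outside $V$, on the number of bonds from each site outside $V$ into $V$, and on all unselected bonds. The ends of the selected chains can then be coupled with independent uniform points of $V$, with $o(N)$ exceptions on average. We may therefore replace the selected chains of each length by a Poisson number of independent links, of mean $\alpha N$, with uniform ends. Apart from the constants just mentioned, this changes $\E\log Z$ by $o(N)$. The same is true in the unbiased ensemble, and in the presence of any additional function of $m_V$. Call the result the \emph{reduced} model.

Consider the percolation of Lemma~\ref{lem:perc} in the local limit of the reduced model. The sites of $V$ in a cluster form a Galton--Watson process, in which the children of a site are those reached without passing another site of $V$. A link is retained with the same probability as the chain it replaces. The mean number of children is therefore
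\begin{equation}\label{eq:offspring}
\sum_{j\ge1}\Bigl(\frac{\rho\tau}2\Bigr)^j=\frac{\rho\tau}{2-\rho\tau},
\end{equation}
which equals one at $\rho_*$. The parts of a cluster outside $V$ are finite, since $\rho\tau<2$. Each site of $V$ meets on average $4\alpha$ links of each length.

\subsection{Redistribution of the bias}

For $\ell=1,2,3$ let $w_\ell$ be a bounded function of bounded support on $(0,\infty)^\ell$. For a function $\varphi$ put
\[
\cW(\varphi)=\sum_{\ell=1}^3\E\Bigl[w_\ell(x_1,\dots,x_\ell)\prod_l\varphi(x_l)\Bigr],
\]
where the $x_l$ are independent copies of $|J|$.

\begin{lemma}\label{lem:chains}
Suppose that $\cW(\epsilon)<0$. There is $\rho_1>\rho_*$ such that \eqref{eq:cold} holds for all $\rho\in[\rho_*,\rho_1]$, and for every finite $\beta$ satisfying $\cW(t_\beta^n)>0$ for all odd $n\ge1$.
\end{lemma}

\begin{proof}
For $r\in[0,\delta]$, change the mean sign of each link to $\prod_l\epsilon(x_l)+rw_\ell(x)$. For small $\delta$ this lies in $[-1,1]$. At $r=\delta$ the mean \eqref{eq:offspring} changes by $8\alpha\delta\cW(\epsilon)+O(\delta^2)$. Fix $\delta$ so that this change is negative. Then fix $\rho_1>\rho_*$ so that the new mean is below one for $\rho\le\rho_1$. By Lemmas~\ref{lem:quiet} and~\ref{lem:perc}, the reduced model with $r=\delta$ has the unbiased free energy, up to $o(1)$.

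Put $\theta=\alpha\cW(t_\beta)>0$, and add $(\delta-r)\theta Nm_V^2$ to the exponent. The derivative of a Poisson average with respect to the intensity is the average effect of adding one point. Thus
\[
\frac d{dr}\frac{\E\log Z}N
=\alpha\sum_\ell\E\Bigl[w_\ell(x)\atanh\Bigl(\av{\sigma_i\sigma_j}\prod_lt_\beta(x_l)\Bigr)\Bigr]-\theta\,\E\av{m_V^2},
\]
with $i,j$ independent and uniform in $V$.

We expand in multi-overlaps, as in~\cite{FL,GT}. The average of $\av{\sigma_i\sigma_j}^n$ over $i,j$ is $\av{R_n^2}$, where $R_n=|V|^{-1}\sum_{i\in V}\sigma_i^1\cdots\sigma_i^n$ for $n$ replicas. Since $R_1=m_V$, the term $n=1$ cancels, and
\begin{equation}\label{eq:mono}
\frac d{dr}\frac{\E\log Z}N=\alpha\sum_{n=3,5,\dots}\frac{\cW(t_\beta^n)}n\,\E\av{R_n^2}\ge0 .
\end{equation}
Comparing $r=0$ with $r=\delta$, and returning to the original model, we obtain
\[
\beta f_N(\beta)+\frac1N\E\log\av{e^{\delta\theta Nm_V^2}}_\beta\le\beta f_N^0(\beta)+o(1).
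\]

For the opposite bound, replace $G$ by a Poisson number of bonds, of mean $\rho N/2$, with independent uniform ends. Multiply all mean signs by a parameter running from $0$ to $1$. The derivative has the same form as \eqref{eq:mono}, summed over all odd $n$, with the positive coefficients $\frac\rho{2n}\E[\epsilon\,t_\beta^n]$. Hence $f_N(\beta)\ge f_N^0(\beta)-o(1)$. The two bounds and Jensen's inequality give \eqref{eq:cold}.
\end{proof}

\subsection{Positive temperatures}

\begin{proof}[Proof of Theorem~\ref{thm:dilute}(a) and (b) for finite $\beta$]
Fix $\beta>\kappa$. Suppose that $g\ge0$ is bounded, has bounded support and positive mean, and satisfies
\begin{equation}\label{eq:avoid}
y_n:=\E[g\,t_\beta^n]\ne y_*:=\E[g\,\epsilon]\qquad\text{for all odd }n .
\end{equation}
Since $y_n\to0<y_*$, we can choose $0<\nu<\min_n(y_n-y_*)^2$. Write
\[
y\bigl((y-y_*)^2-\nu\bigr)=\sum_{\ell=1}^3b_\ell y^\ell,
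\qquad\text{and put}\qquad w_\ell=b_\ell\prod_lg(x_l).
\]
Then $\cW(\varphi)$ is the value of this cubic at $\E[g\varphi]$. So $\cW(\epsilon)<0$, and $\cW(t_\beta^n)>0$ for all odd $n$. The latter inequalities persist in a neighbourhood of $\beta$, because $y_n\to0$ locally uniformly. Lemma~\ref{lem:chains} applies on that neighbourhood.

If $|J|$ is constant, \eqref{eq:avoid} is the hypothesis of part (b), the case $n=1$ being automatic. This proves (b).

Suppose that $|J|$ is not constant. We have
\[
-\log\tanh e^z=\int_z^\infty\frac{2e^r}{\sinh2e^r}\,dr .
\]
The integrand is strictly log-concave, by the product formula for $\sinh$. So, therefore, is the integral. It follows that $\log\epsilon(x)/\log t_\beta(x)$ is strictly increasing in $x$, and that each function $t_\beta^n-\epsilon$ has at most one positive zero.

Take a bounded interval on which the law of $|J|$ is nonzero and not a point mass. Among bounded functions $g$ on this interval, each equation $y_n=y_*$ defines a proper closed hyperplane. By Baire's theorem some $g$ with values in $[1,2]$ on the interval avoids them all. Thus \eqref{eq:avoid} can be met at every finite $\beta>\kappa$.

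It remains to treat all large $\beta$ at once. Choose disjoint compact intervals $I_1<I_2$ in $(0,\infty)$, each of positive probability. Let $g_1,g_2$ be their indicators, normalised to have mean one. Take $w_1=\eta g_2-g_1$, $w_2=g_1\otimes g_2$ and $w_3=0$. Then
\[
\cW(\varphi)=\eta z_2-z_1(1-z_2),\qquad z_i=\E[g_i\varphi].
\]
Fix $\eta>0$ so small that $\cW(\epsilon)<0$, and an integer $M>1/\eta$. For all large $\beta$ we have $\max_{I_1}t_\beta\le(\min_{I_2}t_\beta)^M$. For $\varphi=t_\beta^n$ this gives $z_1\le z_2^M$, and hence $z_1(1-z_2)\le z_2/M$. So $\cW(t_\beta^n)>0$ for all $n$.

Lemma~\ref{lem:chains} now covers a half line of $\beta$ with a single $\rho_1$. Finitely many of the earlier neighbourhoods cover the rest of $[\beta_1,\infty)$.
\end{proof}

\subsection{Zero temperature}

\begin{proof}[Proof of Theorem~\ref{thm:dilute}(a) for $\beta=\infty$]
The statement about $f_N$ follows by letting $\beta\to\infty$. Suppose that $\phi$ has no atoms. Almost surely the ground state is unique, up to flips of connected components.

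Maximise over the inner spin of each selected $2$-chain. Up to a constant this leaves one bond, of sign $s$ and modulus $\min(x_1,x_2)$. For $i,j\in V$, the correlation $\av{\sigma_i\sigma_j}_\infty$ is determined by the resulting couplings. We may therefore forget the larger modulus. The mean sign becomes
\[
\bar\epsilon=\E\bigl[\epsilon(x_1)\epsilon(x_2)\mid\min(x_1,x_2)\bigr].
\]
The minimum does not determine the maximum, so $\E\bar\epsilon^2<\tau^2$. The mean \eqref{eq:offspring} is reduced by $4\alpha(\tau^2-\E\bar\epsilon^2)$, and is below one for $\rho$ near $\rho_*$. Lemma~\ref{lem:perc} and \eqref{eq:gauge} give $\E\av{m_V^2}_\infty\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dilute}(c)]
We must compare the minimal numbers of unsatisfied bonds in the two ensembles. This number is unchanged by deleting a leaf. It is also unchanged by merging the two bonds at a site of degree two and multiplying their signs. Components other than the giant contribute $o(N)$. Only the kernel of the giant component therefore matters.

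By~\cite{DLP}, a property holds with high probability for the giant component if it does so in the following model. The kernel is a configuration model whose degrees are Poisson of parameter $\rho-\mu+o(1)$, conditioned to be at least three. Its bonds are replaced by paths of independent lengths, with law $(1-\mu)\mu^{\ell-1}$. Trees are then attached.

The local limit of the kernel has branching mean $(\rho-\mu)/(1-\mu)$. After the lengths are forgotten, its signs are independent with mean
\[
\bar\epsilon=\frac{(1-\mu)(2p-1)}{1-\mu(2p-1)} .
\]
Condition \eqref{eq:kernel} is equivalent to $\bar\epsilon^2(\rho-\mu)/(1-\mu)<1$. By Lemmas~\ref{lem:quiet} and~\ref{lem:perc}, given a typical kernel, the expected minimum is within $o(N)$ of its unbiased value. Each length affects the conditional expectation by at most one. By bounded differences, the conclusion also holds given the lengths, with high probability. It thus transfers to $G$.
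\end{proof}

\section{Conclusion}\label{sec:conclusion}

For composite ensembles with a Nishimori line, the competition below the triple point is decided in favour of the spin glass. In the presence of dense couplings this holds at every temperature below the Nishimori temperature, down to zero, and on either side of the percolation threshold. In the language of inference, there is an interval of connectivities in which the posterior is correlated with the signal, while no maximiser or near maximiser of the likelihood is.

The mechanism is the inhomogeneity of the sparse graph. A vertical boundary would require the cold system to respond to every local structure in the same proportions as the posterior does. An isolated site and a large star cannot both satisfy this requirement. The argument says nothing about regular graphs, which contain neither these structures nor chains.

The results have some limitations. We bound the phase boundary but do not locate it, and the gap $\rho_1-\rho_*$ supplied by the proofs is small. For the $\pm J$ model without dense couplings, the countably many temperatures in Theorem~\ref{thm:dilute}(b) are not covered, nor is the magnetisation at zero temperature. We expect the exceptional temperatures to be an artefact of using chains alone. Finally, purely ferromagnetic dilute bonds with unbiased dense couplings, for which reentrance was observed numerically in~\cite{RS}, do not satisfy \eqref{eq:nish} and are not treated here.

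\appendix

\section{Interpolation at the Nishimori temperature}\label{app:interp}

We show that $\liminf N^{-1}\E\log L>0$ if $\Lambda=a^2+\rho\tau>1$. The argument is the replica symmetric interpolation for symmetric channels; compare~\cite{Montanari}. Replacing $G$ by a Poisson number of bonds with independent uniform ends changes $\E\log L$ by $o(N)$.

Fix $q\in(0,1)$. At time $t\in[0,1]$ observe the hidden vector $v$ through four channels:
\begin{itemize}
\item a Poisson number of dilute bonds, of mean $t\rho N/2$;
\item for each pair, a Gaussian observation of $v_iv_j$ with signal to noise ratio $ta^2/N$;
\item at each site, a Poisson number of signs, of mean $(1-t)\rho$, each having conditional mean $\sqrt q\,\epsilon(x)v_i$ for an independent observed modulus $x$;
\item at each site, a Gaussian observation of $v_i$ with signal to noise ratio $(1-t)a^2q$.
\end{itemize}
Let $NK(t)$ be the relative entropy of the observations with respect to pure noise. With $\psi$ as in \eqref{eq:psi}, and $i,j$ independent and uniform,
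\begin{align*}
K'(t)={}&\frac\rho2\E\psi\bigl(\epsilon\av{v_iv_j}_*\bigr)-\rho\,\E\psi\bigl(\epsilon\sqrt q\av{v_i}_*\bigr)\\
&+\frac{a^2}4\E\av{v_iv_j}_*^2-\frac{a^2q}2\E\av{v_i}_*^2+O(1/N).
\end{align*}
Writing the moments as multi-overlaps and using Jensen's inequality gives $\E\av{v_iv_j}_*^{2n}\ge(\E\av{v_i}_*^{2n})^2$. Completing the square in each term of the series,
\[
K'(t)\ge-\frac\rho2\E\psi(\epsilon q)-\frac{a^2q^2}4-O(1/N)=-\frac{\Lambda q^2}4-O(q^4)-O(1/N).
\]

At $t=0$ the sites are independent. The likelihood ratio $L_0$ of one site satisfies
\[
\E_QL_0^2=\cosh\Lambda q,\qquad\E_QL_0^3=\tfrac14\bigl(e^{3\Lambda q}+3e^{-\Lambda q}\bigr).
\]
The inequality $(1+y)\log(1+y)\ge y+y^2/2-y^3/6$ then gives $K(0)\ge\Lambda^2q^2/4-O(q^3)$. Hence
\[
\liminf_NK(1)\ge\tfrac14\Lambda(\Lambda-1)q^2-O(q^3),
\]
which is positive for small $q$.

\section{Properties of the auxiliary system}\label{app:pde}

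On each interval where $\gamma$ is constant, \eqref{eq:pde} is solved by the Cole--Hopf transformation, or is the heat equation. It follows that $\Phi$ is smooth and convex in $z$, with $|\partial_i\Phi|\le1$, and that for fixed $\beta$ its higher derivatives are bounded. It is the sum of an even function of $z_\circ$ and an even function of the variables of the star.

\emph{Uniform regularity.} The gradient $U=\nabla\Phi$ solves $\partial_sU+\frac12\Delta U=-\gamma(U\cdot\nabla)U$, and $\gamma\le3$ on $[0,\frac12]$. Duhamel's formula and the gradient bound for the heat kernel give, in the supremum norm,
\[
\|\nabla U(s)\|\le\frac C{\sqrt{1/2-s}}+C\int_s^{1/2}\frac{\|\nabla U(r)\|}{\sqrt{r-s}}\,dr .
\]
Gronwall's inequality for this integrable kernel bounds $\|\nabla U\|$ on $[0,\frac14]$. Differentiating once more,
\[
\|\nabla^2U(s)\|\le\frac C{\sqrt{1/4-s}}+C\int_s^{1/4}\frac{1+\|\nabla^2U(r)\|}{\sqrt{r-s}}\,dr .
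\]
This bounds $\nabla^3\Phi(0,\cdot)$. The constants depend only on the dimension. In particular, for the isolated site they do not depend on $k$.

\emph{Comparison for one site.} This monotonicity is known; compare~\cite{Panchenko05}. Let $U$ and $\tilde U$ be the one dimensional gradients for $(\beta,\gamma)$ and $(\tilde\beta,\tilde\gamma)$, where $\beta\ge\tilde\beta$ and $\gamma\ge\tilde\gamma$. On $z>0$ the difference $Y=U-\tilde U$ satisfies
\[
\partial_sY+\tfrac12Y_{zz}+\gamma UY_z+\gamma\tilde U_zY=-(\gamma-\tilde\gamma)\tilde U\tilde U_z\le0 .
\]
Also $Y(s,0)=0$ and $Y(1,z)=\tanh\beta z-\tanh\tilde\beta z\ge0$. The maximum principle gives $Y\ge0$ on $z>0$. Hence $U_z(0,0)\ge\tilde U_z(0,0)$.

\section{Cavity calculation}\label{app:cavity}

We prove \eqref{eq:cavity}, for fixed $\beta$, $h$ and $\delta$. Let $R$ denote the overlap of two configurations. Add to the exponent of the Gibbs weight the perturbation
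\[
N^{1/3}\sum_{n\ge1}2^{-n}\lambda_ng_n(\sigma).
\]
Here the $g_n$ are independent centred Gaussian processes with covariance $R^n$, and the $\lambda_n$ are independent and uniform on $[1,2]$. This changes $\E\log Z$ by $O(N^{2/3})$. We use the following standard facts from~\cite{Panchenko}.
\begin{enumerate}
\item[(i)] Consider any sequence of perturbed Hamiltonians for which $\E|\log Z-\E\log Z|=O(\sqrt N)$, uniformly for $0\le\lambda_n\le3$. The error in each Ghirlanda--Guerra identity tends to zero in mean over $\lambda$ (section 3.2 there).
\item[(ii)] A limiting overlap array which satisfies these identities is nonnegative, and is determined by the law $\pi$ of one overlap. It is the limit of the arrays of the Ruelle cascades of any finitely supported laws converging to $\pi$ (section 2.4).
\item[(iii)] Let $z(\sigma)$ have independent centred Gaussian coordinates with covariance $R$, independent of the Gibbs measure. Cavity averages such as
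\[
\Psi(y)=\frac1\beta\E\log\bigl\langle e^{\beta\Phi(1,y+z(\sigma))}\bigr\rangle
\]
are continuous functions of the law of the overlap array (by the approximation argument of section 1.3). For the cascade of a finitely supported $\pi$, with self-overlap one, $\Psi(y)=\Phi(0,y)$ with $\gamma(s)=\beta\pi([0,s])$ (sections 2.3 and 3.5).
\end{enumerate}

Change the field from $h\one$ to $hu$ one cell at a time. Consider one step, and condition on $\cG$ and on all dilute signs outside the current cell. Remove the dense couplings within the cell. Replace the perturbation by its version for the remaining $N-k-2$ spins. Normalise the dense fields acting on the cell so that their covariance is the overlap of the remaining spins. These operations change covariances by $O(N^{-1/3})$, and so change $\E\log Z$ by $o(1)$, uniformly.

Make the bonds of the cell positive by the change of variables $\sigma_i\mapsto\xi_i\sigma_i$. The step then increases $\beta^{-1}\E\log Z$ by
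\begin{equation}\label{eq:step}
\E_\lambda\E_\xi\bigl[\Psi(h\xi^\delta)-\Psi(h\xi)\bigr]+o(1).
\end{equation}
Here $\Psi$ is computed with the Gibbs measure of the remaining spins, which does not depend on $\xi$. That measure has a deterministic Hamiltonian, plus the centred SK term and the perturbation. Gaussian concentration shows that (i) applies, whatever the deterministic part may be.

We claim that for every $\varepsilon>0$ and all large $N$, uniformly in the deterministic part, the following holds outside a set of $\lambda$ of probability $\varepsilon$. There is an admissible $\gamma$ such that $|\Psi(y)-\Phi(0,y)|\le\varepsilon$, for all moduli in $I$ and all $y$ in a given bounded set.

If the claim fails, then by (i) there is a sequence of counterexamples along which the Ghirlanda--Guerra identities hold in the limit. Pass to a subsequence on which the overlap array converges, with overlap law $\pi$. Gaussian integration by parts in the SK term $H_{\rm SK}$ gives
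\[
\frac\beta2\int(1-r^2)\,\pi(dr)\le\limsup_N\frac1N\E\max_\sigma H_{\rm SK}(\sigma)\le\sqrt{\log2}<1 .
\]
Hence $\beta\pi([0,\frac12])\le3$. Moving the mass of $\pi$ upwards to a fine grid produces an admissible $\gamma$. By (ii) and (iii), the corresponding $\Phi(0,y)$ approximates the limit of $\Psi(y)$. The approximation is uniform, because both functions are uniformly Lipschitz in $y$ and the moduli. This contradicts the choice of the sequence.

The bracket in \eqref{eq:step} is bounded. By the claim, each step therefore contributes at least the infimum in \eqref{eq:cavity}, less a uniform $o(1)$. Summing over the $\lfloor\alpha N\rfloor$ cells and dividing by $N$ proves \eqref{eq:cavity}.

\begin{thebibliography}{99}

\bibitem{Nishimori} H. Nishimori, Internal energy, specific heat and correlation function of the bond-random Ising model, \emph{Prog. Theor. Phys.} \textbf{66} (1981) 1169.

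\bibitem{Kitatani} H. Kitatani, The verticality of the ferromagnetic-spin glass phase boundary of the $\pm J$ Ising model in the $p$-$T$ plane, \emph{J. Phys. Soc. Japan} \textbf{61} (1992) 4049.

\bibitem{Toulouse} G. Toulouse, On the mean field theory of mixed spin glass-ferromagnetic phases, \emph{J. Physique Lett.} \textbf{41} (1980) L447.

\bibitem{WHP} C. Wang, J. Harrington and J. Preskill, Confinement-Higgs transition in a disordered gauge theory and the accuracy threshold for quantum memory, \emph{Ann. Phys.} \textbf{303} (2003) 31.

\bibitem{JMR} A. Javanmard, A. Montanari and F. Ricci-Tersenghi, Phase transitions in semidefinite relaxations, \emph{Proc. Natl. Acad. Sci. USA} \textbf{113} (2016) E2218.

\bibitem{RS} J. R. Raymond and D. Saad, On composite systems of dilute and dense couplings, arXiv:0802.4447.

\bibitem{RS2} J. Raymond and D. Saad, Equilibrium properties of disordered spin models with two scale interactions, arXiv:0905.3679.

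\bibitem{VB} L. Viana and A. J. Bray, Phase diagrams for dilute spin glasses, \emph{J. Phys. C} \textbf{18} (1985) 3037.

\bibitem{CKR} T. Castellani, F. Krzakala and F. Ricci-Tersenghi, Spin glass models with ferromagnetically biased couplings on the Bethe lattice: analytic solutions and numerical simulations, \emph{Eur. Phys. J. B} \textbf{47} (2005) 99.

\bibitem{Nishimori26} H. Nishimori, Reentrance and temperature chaos in the $p$-spin Ising spin glass, arXiv:2608.23904.

\bibitem{Pei} Y. R. Pei, Vertical and reentrant ferromagnetic boundaries below the Nishimori point, arXiv:2609.37479.

\bibitem{KZ} F. Krzakala and L. Zdeborov\'a, Hiding quiet solutions in random constraint satisfaction problems, \emph{Phys. Rev. Lett.} \textbf{102} (2009) 238701.

\bibitem{AB} E. Abbe and E. Boix-Adser\`a, An information-percolation bound for spin synchronization on general graphs, \emph{Ann. Appl. Probab.} \textbf{30} (2020) 1066.

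\bibitem{PW} Y. Polyanskiy and Y. Wu, Application of the information-percolation method to reconstruction problems on graphs, \emph{Math. Stat. Learn.} \textbf{2} (2019) 1.

\bibitem{AC} A. Auffinger and W.-K. Chen, The Parisi formula has a unique minimizer, \emph{Commun. Math. Phys.} \textbf{335} (2015) 1429.

\bibitem{AL} P. M. Aronow and P. Lopatto, Quantitative Parisi formulas and fluctuations in the Sherrington-Kirkpatrick model, arXiv:2609.09103.

\bibitem{PWBM} A. Perry, A. S. Wein, A. S. Bandeira and A. Moitra, Optimality and sub-optimality of PCA I: spiked random matrix models, \emph{Ann. Statist.} \textbf{46} (2018) 2416.

\bibitem{Newman} C. M. Newman, Inequalities for Ising models and field theories which obey the Lee-Yang theorem, \emph{Commun. Math. Phys.} \textbf{41} (1975) 1.

\bibitem{Fisher} M. E. Fisher, Critical temperatures of anisotropic Ising lattices. II. General upper bounds, \emph{Phys. Rev.} \textbf{162} (1967) 480.

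\bibitem{Chen} W.-K. Chen, On the mixed even-spin Sherrington-Kirkpatrick model with ferromagnetic interaction, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} \textbf{50} (2014) 63.

\bibitem{FL} S. Franz and M. Leone, Replica bounds for optimization problems and diluted spin systems, \emph{J. Stat. Phys.} \textbf{111} (2003) 535.

\bibitem{GT} F. Guerra and F. L. Toninelli, The high temperature region of the Viana-Bray diluted spin glass model, \emph{J. Stat. Phys.} \textbf{115} (2004) 531.

\bibitem{DLP} J. Ding, E. Lubetzky and Y. Peres, Anatomy of the giant component: the strictly supercritical regime, \emph{European J. Combin.} \textbf{35} (2014) 155.

\bibitem{Montanari} A. Montanari, Tight bounds for LDPC and LDGM codes under MAP decoding, \emph{IEEE Trans. Inform. Theory} \textbf{51} (2005) 3221.

\bibitem{Panchenko05} D. Panchenko, A question about the Parisi functional, \emph{Electron. Commun. Probab.} \textbf{10} (2005) 155.

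\bibitem{Panchenko} D. Panchenko, \emph{The Sherrington-Kirkpatrick Model}, Springer, New York, 2013.

\end{thebibliography}

\end{document}
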